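\documentclass[11pt,reqno]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Problem}{Problem}[section]
\newtheorem{Example}{Example}[section]

\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Exceeding the Gilbert-Varshamov bound for $q\geq 41$]{Exceeding the Asymptotic Gilbert-Varshamov Bound over Every Alphabet of Size at Least 41}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that for every integer $q\geq 41$ and every relative distance in $[0.44,0.46]$, there are arbitrarily long $q$-ary codes whose size exceeds the Gilbert-Varshamov bound by an exponential factor. To our knowledge, the smallest alphabet with such an improvement at any relative distance had size $46$, by a 1985 result of Zinov'ev and Litsyn. We use algebraic curves to find a weighted induced subgraph of the Gilbert graph that is exponentially sparser than the whole graph. The codes are nonlinear in general, and the proof is probabilistic.
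\end{abstract}

\maketitle

\section{Introduction}

Let $q\geq 2$ be an integer, not necessarily a prime power, and let $\Sigma$ be an alphabet with $q$ symbols. The Hamming distance $d(z,z')$ of two words $z,z'\in\Sigma^n$ is the number of positions where they differ. We write $A_q(n,d)$ for the largest size of a code $C\subseteq\Sigma^n$ in which distinct words have distance at least $d$. The basic lower bound on this quantity is the following.

\begin{Proposition}[Gilbert-Varshamov Bound \cite{Gil,Var}]\label{pro:gv}
With $V_q(n,r)=\sum_{i=0}^{r}\binom ni(q-1)^i$,
\[A_q(n,d)\geq \frac{q^n}{V_q(n,d-1)}.\]
\end{Proposition}

At fixed relative distance, Jiang and Vardy \cite{JV} and Vu and Wu \cite{VW} gained a factor of order $n$ over Proposition \ref{pro:gv}. For linear codes, after the work in \cite{GZ,HHLT}, the same factor was recently reached by Yuan and Zhu \cite{YZ} and by Saglam \cite{Sag}. The argument of \cite{JV} takes place in the following graph, whose independence number is $A_q(n,d)$.

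\begin{Definition}[\cite{JV}]
The Gilbert graph $G_{q,n,d}$ has vertex set $\Sigma^n$, and joins two distinct words when their distance is less than $d$.
\end{Definition}

Ye, Zhang, Li, Wang, Yan and Ma \cite{Ye} proposed to pass to a sparser induced subgraph of $G_{q,n,d}$ and to apply Gilbert's count there. Their subgraphs are subspaces cut out by eigenvectors, and they asked what the method gives asymptotically. The relevant quantity is
\[\beta_q(\delta)=\limsup_{n\to\infty}\frac1n\log_q A_q(n,\lceil\delta n\rceil).\]
Put $H(\delta)=-\delta\ln\delta-(1-\delta)\ln(1-\delta)$ and $h_q(\delta)=(H(\delta)+\delta\ln(q-1))/\ln q$.

\begin{Proposition}[Asymptotic Gilbert-Varshamov Bound]\label{pro:agv}
If $0<\delta<1-1/q$, then $\beta_q(\delta)\geq 1-h_q(\delta)$.
\end{Proposition}

Polynomial gains leave Proposition \ref{pro:agv} unchanged. It is a central problem to decide for which alphabets it can be improved. Tsfasman, Vl\u{a}du\c{t} and Zink \cite{TVZ} improved it on an interval of $\delta$ for square prime powers $q\geq49$. Zinov'ev and Litsyn \cite{ZL} extended this to all integers $q\geq46$ by restricting the alphabet. The bound of \cite{TVZ} has since been refined many times, for example in \cite{Vla,Xing01,Elk,Xing03,SX}, but we know of no improvement of Proposition \ref{pro:agv} for any $q\leq45$. Our main result gives one for five more alphabets.

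\begin{Theorem}\label{thm:main}
For every integer $q\geq41$ and every $\delta\in[0.44,0.46]$,
\[\beta_q(\delta)>1-h_q(\delta).\]
For $q=42,43,44,45$ the inequality holds on the larger intervals $[0.40,0.48]$, $[0.36,0.52]$, $[0.34,0.55]$, $[0.33,0.58]$, respectively.
\end{Theorem}

We follow the strategy of \cite{Ye}, but our subgraph consists of words read off from the functions in a Riemann-Roch space. The degree of the space is larger than $n-d$, so these words need not form a code of distance $d$. However, the difference of two functions with close words has many zeros, and typically about one in $Q$ of them is a multiple zero, where $Q$ is the size of the constant field. If the degree leaves too little room for these multiplicities, close pairs become exponentially rare. This gives the theorem for $q\geq42$. For $q=41$ we also let one symbol absorb all the values not used by the other symbols, together with simple poles.

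Each ingredient has a precedent. Averaging over divisor classes is due to Vl\u{a}du\c{t} \cite{Vla} and was developed by Xing \cite{Xing01}, in both cases for linear codes. Alphabet restriction comes from \cite{ZL}. Poles and higher Taylor coefficients were used to build nonlinear codes by Elkies \cite{Elk}, Xing \cite{Xing03}, and Stichtenoth and Xing \cite{SX}. What is new is that we remove close pairs only after passing to the small alphabet. This yields one bound, Theorem \ref{thm:bound}, for every balanced way of labelling local expansions by symbols, and we are then free to choose the labelling.

Section \ref{sec:2} proves a mean value estimate for Riemann-Roch spaces. Section \ref{sec:3} gives the general lower bound and deduces Theorem \ref{thm:main}. Section \ref{sec:4} lists what remains open.

\section{The Zeros of Functions in a Random Divisor Class}\label{sec:2}

We will need Gilbert's count in a weighted form. It is a case of the Motzkin-Straus theorem \cite{MS}.

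\begin{Lemma}\label{lem:turan}
Let $L$ be a finite set. Assign to each $f\in L$ a word $z(f)\in\Sigma^n$ and a weight $w(f)\geq0$. Then for $d\geq1$,
\[\Big(\sum_{f\in L}w(f)\Big)^2\leq A_q(n,d)\sum_{\substack{f,f'\in L\\ d(z(f),z(f'))<d}}w(f)w(f'),\]
where the last sum runs over ordered pairs and includes $f=f'$.
\end{Lemma}

\begin{proof}
Among weights with total $1$ that minimize the last sum, take one with smallest support. Suppose that two distinct elements of the support have words at distance less than $d$. Moving weight from one to the other changes the sum by an affine function of the amount moved. So one of the two can be removed from the support without increasing the sum, a contradiction. Hence the support has at most $A_q(n,d)$ elements, and the sum equals $\sum_f w(f)^2\geq 1/A_q(n,d)$.
\end{proof}

Let $Q$ be a prime power. By a curve we mean a smooth, projective, geometrically irreducible curve $X$ over $\FF_Q$. Let $g$ be its genus and $h_X$ its class number. Let $P_1,\dots,P_n$ be all its rational points, and assume $n\geq2$. We write $v_P(E)$ for the multiplicity of a place $P$ in a divisor $E$, and $L(G)$ for the Riemann-Roch space of a divisor $G$. The following facts are standard.

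\begin{Proposition}[{\cite[Chapters 1 and 5]{Sti}}]\label{pro:facts}
\leavevmode
\begin{enumerate}
\item For every divisor $G$, $\dim L(G)\geq\deg G+1-g$.
\item There are $h_X$ divisor classes of each degree. The map $e\mapsto\dv e+G$ is $(Q-1)$-to-one from $L(G)\setminus\{0\}$ onto the effective divisors in the class of $G$.
\item For $0\leq u<1/Q$,
\[\sum_{E\geq0}u^{\deg E}=\prod_P(1-u^{\deg P})^{-1}=\frac{\Lambda(u)}{(1-u)(1-Qu)},\]
where $\Lambda(u)=\prod_{i=1}^{2g}(1-\alpha_iu)$, $|\alpha_i|=\sqrt Q$ and $\Lambda(1/Q)=h_XQ^{-g}$.
\end{enumerate}
\end{Proposition}

Let $Z^*(u)=\prod_{\deg P\geq2}(1-u^{\deg P})^{-1}$ be the contribution of the non-rational places, and put
\[\kappa=n\exp(1+5g/n).\]

\begin{Lemma}\label{lem:zeta}
If $0<x\leq1-1/n$, then
\[\frac{Q-1}{h_X}\,Z^*(x/Q)\leq\kappa\, Q^{1-g}(1-1/Q)^n.\]
\end{Lemma}

\begin{proof}
Put $u=(1-1/n)/Q$. Since $Z^*$ is increasing, Proposition \ref{pro:facts}(3) gives
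\[Z^*(x/Q)\leq Z^*(u)=n\,\Lambda(u)(1-u)^{n-1}.\]
We have $|1-\alpha_i/Q|\geq1-1/\sqrt Q$, so
\[|1-\alpha_iu|\leq|1-\alpha_i/Q|+\frac1{n\sqrt Q}\leq|1-\alpha_i/Q|\Big(1+\frac1{n(\sqrt Q-1)}\Big).\]
As $2/(\sqrt Q-1)<5$, it follows that $\Lambda(u)\leq h_XQ^{-g}\exp(5g/n)$. Also
\[(1-u)^{n-1}=(1-1/Q)^{n-1}\Big(1+\frac{1}{n(Q-1)}\Big)^{n-1}\leq\exp(1)\,(1-1/Q)^{n-1}.\]
Multiply these bounds and use $Q-1=Q(1-1/Q)$.
\end{proof}

Let $\OO=\FF_Q[[t]]$, and let $v(\xi)$ be the order of vanishing of $\xi\in\OO$. A uniform element of $\OO$ is one with independent uniform coefficients. Its order equals $a$ with probability
\[p_a=(1-1/Q)Q^{-a},\qquad a=0,1,2,\dots.\]
The next lemma compares the orders of a function at $P_1,\dots,P_n$ with $n$ independent variables of this law. The parameter $x$ records that the orders add up to at most the degree.

\begin{Lemma}\label{lem:mean}
Let $c_0,c_1,\dots$ be a bounded sequence of nonnegative numbers, and put $c(E)=\prod_{i=1}^nc_{v_{P_i}(E)}$ for $E\geq0$. Let $G$ be chosen uniformly from a system of representatives of the divisor classes of degree $m\geq0$. If $0<x\leq1-1/n$, then
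\[\EE\sum_{e\in L(G)\setminus\{0\}}c(\dv e+G)\leq\kappa\,Q^{m+1-g}x^{-m}\Big(\sum_{a\geq0}p_ac_ax^a\Big)^n.\]
\end{Lemma}

\begin{proof}
Put $u=x/Q$. By Proposition \ref{pro:facts}(2), the left side equals
\[\frac{Q-1}{h_X}\sum_{\substack{E\geq0\\ \deg E=m}}c(E)\leq\frac{Q-1}{h_X}\,u^{-m}\sum_{E\geq0}c(E)u^{\deg E}=\frac{Q-1}{h_X}\,u^{-m}Z^*(u)\Big(\sum_{a\geq0}c_au^a\Big)^n.\]
Now apply Lemma \ref{lem:zeta} and note that $(1-1/Q)u^a=p_ax^a$.
\end{proof}

We say that a number $\gamma$ is \emph{admissible} for $Q$ if there is a sequence of curves over $\FF_Q$ with $n\to\infty$ and $g/n\to\gamma$.

\begin{Proposition}[\cite{Iha,TVZ,GS}]\label{pro:tower}
If the prime power $Q$ is a square, then $1/(\sqrt Q-1)$ is admissible for $Q$.
\end{Proposition}

\section{Improved Lower Bound}\label{sec:3}

We first say how a local expansion is turned into a symbol.

\begin{Definition}
A \emph{labelling} of depth $j\geq1$ is a probability distribution $\nu$ on $\OO/t^j\OO$ together with a map $\pi:\OO/t^j\OO\to\Sigma$ such that $\nu(\pi^{-1}(\sigma))=1/q$ for every $\sigma\in\Sigma$.
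\end{Definition}

We regard $\pi$ as a function on $\OO$. We extend $\nu$ to $\OO$ by choosing the coefficients of $t^j,t^{j+1},\dots$ uniformly and independently. Its density with respect to the uniform distribution is then $\rho(\xi)=Q^j\nu(\xi\bmod t^j)$. For independent $\xi,\xi'$ with law $\nu$, define
\[K=\EE\ln\rho(\xi),\qquad \Phi(x,y)=\EE\Big[x^{v(\xi-\xi')}\,y^{\mathbf 1[\pi(\xi)\neq\pi(\xi')]}\Big].\]
Thus $K\geq0$ is $j\ln Q$ minus the entropy of $\nu$ on $\OO/t^j\OO$. Since $\rho$ is bounded, $\Phi(x,y)$ is a power series in $x$ that converges for $|x|<Q$.

\begin{Theorem}\label{thm:bound}
Let $\gamma$ be admissible for $Q$, and fix a labelling. For all $0<\delta<1$, $\mu>\gamma$, $0<x<1$ and $0<y\leq1$,
\begin{equation}\label{eq:bound}
\beta_q(\delta)\ln q\geq\min\big\{(\mu-\gamma)\ln Q-K,\ \ \mu\ln x+\delta\ln y-\ln\Phi(x,y)\big\}.
\end{equation}
\end{Theorem}

\begin{proof}
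Fix $\eta>0$ and take a curve with $n$ large from a sequence with $g/n\to\gamma$. Put $d=\lceil\delta n\rceil$, $m=\lceil\mu n\rceil$ and $k=m+1-g$. We may assume that $k\geq1$ and $x\leq1-1/n$. Fix a local parameter $t_i$ at each $P_i$. Fix a representative $G$ of each divisor class of degree $m$, and a subspace $L_G\subseteq L(G)$ of dimension exactly $k$.

Choose $G$ uniformly among these representatives. For each $i$ choose a uniform unit $r_i\in\OO^\times$ and a uniform element $s_i\in\OO$. All choices are independent. For $f\in L(G)$, let $f_i\in\OO$ be the expansion of $t_i^{v_{P_i}(G)}f$ in powers of $t_i$. The map $f\mapsto f_i$ is linear, and $v(f_i)=v_{P_i}(\dv f+G)$ for $f\neq0$. Put
\[\xi_i(f)=r_if_i+s_i,\qquad z(f)=\big(\pi(\xi_1(f)),\dots,\pi(\xi_n(f))\big)\in\Sigma^n.\]
Let $w(f)=\prod_i\rho(\xi_i(f))$ if this product is at most $\exp((K+\eta)n)$, and let $w(f)=0$ otherwise. Write $S=\sum_{f\in L_G}w(f)$, and write $T$ for the sum over close pairs in Lemma \ref{lem:turan} with $L=L_G$. That lemma gives
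\begin{equation}\label{eq:st}
(\EE S)^2\leq\EE S^2\leq A_q(n,d)\,\EE T.
\end{equation}

For fixed $G$ and $f$, the elements $\xi_i(f)$ are independent and uniform. Hence $\EE\, w(f)$ is the probability that $n$ independent samples $\xi_i$ from $\nu$ satisfy $\sum_i\ln\rho(\xi_i)\leq(K+\eta)n$. By the law of large numbers, this lies in $[1/2,1]$ for large $n$. So $\EE S\geq Q^k/2$, and the pairs $f=f'$ contribute at most $Q^k\exp((K+\eta)n)$ to $\EE T$.

Now fix $G$ and distinct $f,f'\in L_G$, and put $e=f-f'$. Since $y\leq1$, the contribution of this pair to $T$ is at most
\begin{equation}\label{eq:pair}
y^{-d}\prod_{i=1}^n\rho(\xi_i(f))\,\rho(\xi_i(f'))\,y^{\mathbf 1[\pi(\xi_i(f))\neq\pi(\xi_i(f'))]}.
\end{equation}
The $n$ factors are independent. If $v(e_i)=a$, then $\xi_i(f)-\xi_i(f')=r_ie_i$ is uniform on $t^a\OO^\times$, while $\xi_i(f)$ is uniform on $\OO$ and independent of this difference. So $(\xi_i(f),\xi_i(f'))$ has the law of a pair $(\zeta,\zeta')$ of independent uniform elements conditioned on $v(\zeta-\zeta')=a$. The $i$-th factor therefore has mean
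\[c_a=\EE\Big[\rho(\zeta)\rho(\zeta')\,y^{\mathbf 1[\pi(\zeta)\neq\pi(\zeta')]}\ \Big|\ v(\zeta-\zeta')=a\Big],\]
and \eqref{eq:pair} has mean $y^{-d}c(\dv e+G)$. The numbers $c_a$ are bounded, and
\[\sum_{a\geq0}p_ac_ax^a=\Phi(x,y).\]
Each nonzero $e\in L(G)$ arises from at most $Q^k$ ordered pairs. By Lemma \ref{lem:mean}, the pairs $f\neq f'$ contribute at most $\kappa Q^{2k}x^{-m}y^{-d}\Phi(x,y)^n$ to $\EE T$.

Substituting these estimates in \eqref{eq:st}, we obtain
\[\frac1{A_q(n,d)}\leq4\Big(Q^{-k}\exp((K+\eta)n)+\kappa\,x^{-m}y^{-d}\,\Phi(x,y)^n\Big).\]
Along the sequence of curves, $k/n\to\mu-\gamma$ and $\kappa=O(n)$. Take logarithms, let $n\to\infty$, and then let $\eta\to0$.
\end{proof}

Only two more numbers are needed to compare \eqref{eq:bound} with Proposition \ref{pro:agv}. For independent $\xi,\xi'$ with law $\nu$, put
\[\omega_0=\EE\big[v(\xi-\xi')\mid\pi(\xi)=\pi(\xi')\big],\qquad\omega_1=\EE\big[v(\xi-\xi')\mid\pi(\xi)\neq\pi(\xi')\big],\]
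and define
\begin{equation}\label{eq:F}
F(\delta)=\big((1-\delta)\omega_0+\delta\omega_1-\gamma\big)\ln Q-K-(1-h_q(\delta))\ln q.
\end{equation}

\begin{Corollary}\label{cor:crit}
Let $\gamma$ be admissible for $Q$, and fix a labelling. If $0<\delta<1-1/q$ and $F(\delta)>0$, then $\beta_q(\delta)>1-h_q(\delta)$.
\end{Corollary}

\begin{proof}
Write $R=(1-h_q(\delta))\ln q>0$ and $\omega=(1-\delta)\omega_0+\delta\omega_1$. Since $F(\delta)>0$, there is $\mu<\omega$ with $(\mu-\gamma)\ln Q-K>R$. In particular $\mu>\gamma$. Take
\[y=\frac{\delta}{(q-1)(1-\delta)}<1.\]
The symbols $\pi(\xi)$ and $\pi(\xi')$ are independent and uniform, so
\[\Phi(1,y)=\frac{1+(q-1)y}q=\frac1{q(1-\delta)},\qquad\frac{\partial_x\Phi(1,y)}{\Phi(1,y)}=\frac{\omega_0+(q-1)y\,\omega_1}{1+(q-1)y}=\omega.\]
Hence $\psi(x)=\mu\ln x+\delta\ln y-\ln\Phi(x,y)$ satisfies $\psi(1)=R$ and $\psi'(1)=\mu-\omega<0$. For $x$ slightly less than $1$, both terms of the minimum in \eqref{eq:bound} exceed $R$.
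\end{proof}

We use two labellings. In both, the values of $\pi$ outside the support of $\nu$ are arbitrary.

\begin{Example}\label{ex:1}
Let $Q\geq q$ be a square prime power and $\gamma=1/(\sqrt Q-1)$. Take $j=1$, let $\nu$ be uniform on $q$ elements of $\FF_Q$, and give these elements distinct symbols. A uniform element of $\OO$ has mean order $1/(Q-1)$. Thus $K=\ln(Q/q)$, $\omega_0=1+1/(Q-1)$ and $\omega_1=0$, and \eqref{eq:F} becomes
\begin{equation}\label{eq:F1}
F(\delta)=H(\delta)-\delta\ln\frac Q{q-1}-\frac{\ln Q}{\sqrt Q-1}+(1-\delta)\frac{\ln Q}{Q-1}.
\end{equation}
The last term is the effect of multiple zeros. Without it, positivity of \eqref{eq:F1} is the condition under which plain alphabet restriction beats Proposition \ref{pro:agv}. For $Q=49$ that condition holds for some $\delta$ exactly when $q>1+49(49^{1/6}-1)\approx45.7$. With the last term, the threshold drops to $1+49(49^{1/6}-49^{1/48})\approx41.6$.
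\end{Example}

\begin{Example}\label{ex:2}
Let $q=41$, $Q=49$, $\gamma=1/6$ and $j=2$. The ring $\OO/t^2\OO$ consists of $49$ multiples of $t$ and $48\cdot49=2352$ units. Give $40$ of the multiples of $t$ their own symbols, each with mass $1/41$. All other elements receive the last symbol $*$. Conditionally on $*$, each of the nine remaining multiples of $t$ has probability $1/10$, and the remaining probability $1/10$ is spread evenly over the units. After division by $t$, the units play the role of simple poles.

The conditional distribution given $*$ has entropy $\ln10+\frac1{10}\ln2352$. Therefore
\[K=2\ln49-\ln41-\frac1{41}\Big(\ln10+\frac1{10}\ln2352\Big).\]
If $\xi$ and $\xi'$ have different symbols, then $v(\xi-\xi')=1$ unless one of them is a unit, in which case the order is $0$. One of two different symbols is $*$ with probability $2/41$, so
\[\omega_1=1-\frac2{41}\cdot\frac1{10}=\frac{204}{205}.\]
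If both have the same symbol and it is not $*$, the mean order is $2+1/48=97/48$. If both have the symbol $*$, there are four cases.
\begin{itemize}
\item With probability $9/100$ they are the same multiple of $t$ modulo $t^2$, and the mean order is $97/48$.
\item With probability $72/100$ they are different multiples of $t$ modulo $t^2$, and the order is $1$.
\item With probability $18/100$ exactly one is a unit, and the order is $0$.
\item With probability $1/100$ both are units, and the mean order is $\frac1{48}\cdot\frac{49}{48}$.
\end{itemize}
Hence
\[\omega_0=\frac1{41}\Big(40\cdot\frac{97}{48}+\frac9{100}\cdot\frac{97}{48}+\frac{72}{100}+\frac1{100}\cdot\frac{49}{48^2}\Big)=1.993546\ldots.\]
Substitution in \eqref{eq:F} gives $F(\delta)=H(\delta)-b_1\delta-b_0$, where
\begin{align*}
b_1&=(\omega_0-\omega_1)\ln49-\ln40=0.19681\ldots,\\
b_0&=\Big(\frac{13}6-\omega_0\Big)\ln49-\frac1{41}\Big(\ln10+\frac1{10}\ln2352\Big)=0.59865\ldots.
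\end{align*}
\end{Example}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Corollary \ref{cor:crit}, it suffices to find for each $q$ a labelling with $F>0$ on the stated interval.

For $q=41$ use Example \ref{ex:2}, and for $42\leq q\leq45$ use Example \ref{ex:1} with $Q=49$. In each case $F$ has the form $H(\delta)-b_1\delta-b_0$. It is concave, so only the endpoints of the interval need checking. In the table, $b_0$ and $b_1$ are rounded to five places, the values of $H$ are rounded down, and the last column gives lower bounds.
\[
\begin{array}{c|c|c|c|c|c}
q&b_1&b_0&\text{endpoints}&H\text{ at the endpoints}&F\text{ at the endpoints}\\ \hline
41&0.19681&0.59866&0.44,\ 0.46&0.68592,\ 0.68994&0.0006,\ 0.0007\\
42&0.25933&0.56756&0.40,\ 0.48&0.67301,\ 0.69234&0.0017,\ 0.0002\\
43&0.23523&0.56756&0.36,\ 0.52&0.65341,\ 0.69234&0.0011,\ 0.0024\\
44&0.21170&0.56756&0.34,\ 0.55&0.64103,\ 0.68813&0.0014,\ 0.0041\\
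45&0.18871&0.56756&0.33,\ 0.58&0.63417,\ 0.68029&0.0043,\ 0.0032
\end{array}
\]
Since \eqref{eq:F1} increases with $q$, the last row also covers $46\leq q\leq49$.

For $q\geq50$ use Example \ref{ex:1} with a larger $Q$. On $[0.44,0.46]$, equation \eqref{eq:F1} gives
\begin{equation}\label{eq:large}
F(\delta)\geq0.6859-0.46\ln\frac Q{q-1}-\frac{\ln Q}{\sqrt Q-1}+0.54\,\frac{\ln Q}{Q-1}.
\end{equation}
For $q\leq625$, the right side has the following lower bounds.
\[
\begin{array}{c|c|c|c|c|c|c}
q&50\text{--}64&65\text{--}81&82\text{--}121&122\text{--}169&170\text{--}361&362\text{--}625\\ \hline
Q&64&81&121&169&361&625\\
\text{bound}&0.004&0.05&0.04&0.12&0.01&0.17
\end{array}
\]
Finally let $q>625$. Nagura \cite{Nag} proved that for every real $s\geq25$ there is a prime between $s$ and $1.2s$. Take $s=\sqrt q$ and let $Q$ be the square of such a prime. Then $Q\geq q$, $Q/(q-1)<1.45$ and $\ln Q/(\sqrt Q-1)<0.27$, so the right side of \eqref{eq:large} exceeds $0.2$.
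\end{proof}

\begin{Remark}
Theorem \ref{thm:bound} gives explicit gains, although they are small for these alphabets. In Example \ref{ex:1} we have $\Phi(x,y)=(\phi+(q-1)y)/q$ with $\phi=(Q-1)x/(Q-x)$. Take $q=45$, $Q=49$, $\delta=0.45$, $\mu=0.5533$, $x=0.3$ and $y=\phi\delta/((q-1)(1-\delta))$. Both terms in \eqref{eq:bound} then exceed $(1-h_q(\delta))\ln q$ by more than $0.0039$. Hence
\[\beta_{45}(0.45)>1-h_{45}(0.45)+0.001.\]
\end{Remark}

\section{Conclusions and Open Problems}\label{sec:4}

We have shown that Gilbert's count, applied to a suitable weighted subgraph of the Gilbert graph, improves the asymptotic Gilbert-Varshamov bound on an interval of relative distances for every $q\geq41$. We obtain nothing for $q\leq40$, and in particular nothing for binary codes. Nor do we determine the asymptotic behaviour of the eigenvector algorithm of \cite{Ye}.

We have not proved that the labelling in Example \ref{ex:2} is optimal. The next square field below $\FF_{49}$ is not far from succeeding: Example \ref{ex:1} with $q=Q=25$ would need $25^{1/24}+24/25\approx2.10$ to exceed $25^{1/4}\approx2.24$.

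\begin{Problem}
What is the smallest $q$ for which some labelling satisfies the condition of Corollary \ref{cor:crit}? Can curves over $\FF_{25}$ be used, perhaps by letting a symbol depend on several points?
\end{Problem}

Our labellings destroy linearity, even when $q$ is prime.

\begin{Problem}
Do linear codes over $\FF_{41}$, $\FF_{43}$ or $\FF_{47}$ exceed the asymptotic Gilbert-Varshamov bound?
\end{Problem}

The divisor class and the independent set are obtained only by existence arguments.

\begin{Problem}
For some $q\leq45$, can codes beyond the asymptotic Gilbert-Varshamov bound be constructed and encoded in polynomial time?
\end{Problem}

\end{document}
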